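# Minimax regret of smooth non-linear heavy-tailed multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn et al. (2023) analysed a clipped one-point method for convex bandits whose losses have only a moment of order $1+\alpha$, $\alpha\in(0,1]$. We determine how far their guarantee for smooth losses can be improved in high dimension.

On the $n$-simplex with adversarial noise of size $\Delta$, the minimax average regret is of order $(n/T)^{\alpha/(1+2\alpha)}+\sqrt\Delta$ for $n\le T\le n^2$. On the Euclidean ball without adversarial noise, it is of order $(n^2/T)^{\alpha/(1+2\alpha)}$ for $n^2\le T\le n^3$. The upper and lower bounds match up to absolute constants, and the exponent is already forced by i.i.d. convex quadratics. If only the mean loss is convex and smooth, the exponent on the simplex drops to $\alpha/(2+\alpha)$. We also find the exact rates between these two cases.

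## 1 Introduction

### 1.1 Heavy-tailed multi-armed bandits

In a multi-armed bandit (MAB) problem an agent picks one of $n$ arms in each of $T$ rounds and sees only the loss of that arm. If the losses have a bounded moment of order $1+\alpha$, the optimal average regret is of order $(n/T)^{\alpha/(1+\alpha)}$ [2, 3]. It is attained by variants of the Implicitly Normalized Forecaster (INF) [4].

In a nonlinear bandit the agent picks a point of a convex set, such as the simplex, and sees one value of a random convex function. We ask what rate is optimal when this function is smooth and heavy-tailed.

### 1.2 Algorithms for nonlinear bandits

For bounded losses, one-point gradient methods have regret of order $T^{3/4}$ in the Lipschitz case [5] and $T^{2/3}$ in the smooth case [6]. Regret $\sqrt T$ is possible with a larger dimension factor, currently $\widetilde O(n^{3/2}\sqrt T)$ [7]. Gradient methods are therefore most relevant when $T$ is a small power of $n$, which is the regime we study.

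Dorn et al. [1, Theorem 2] extended the gradient approach to heavy tails. Put $q=(1+\alpha)/\alpha$. For smooth losses they reach average regret $\varepsilon$ after $\widetilde O(n^{q/2}\varepsilon^{-3q/2})$ rounds on the simplex and $O(n^{q}\varepsilon^{-3q/2})$ rounds on the ball.

### 1.3 Lower bounds for nonlinear bandits

With light tails, Shamir [8] proved an $\Omega(n\sqrt T)$ bound for quadratics. Rajaraman and Han [9] hid the curvature of a Lipschitz loss on the ball. They obtained $\widetilde\Omega(\sqrt n\,T^{3/4})$ at intermediate horizons and $\widetilde\Omega(n^{4/3}\sqrt T)$ at long ones. He and Zhang [10] also give lower bounds matching one-point gradient descent.

The heavy-tailed lower bounds we know of have the MAB exponent $\alpha/(1+\alpha)$ [2, 11]. For the optimization error at high accuracy this exponent is exact [12].

### 1.4 Our contributions and related works

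We show that the right numbers of rounds in high dimension are $n\varepsilon^{-q-1}$ on the simplex and $n^2\varepsilon^{-q-1}$ on the ball. So the round counts of [1] are optimal up to logarithms at $\alpha=1$. For every $\alpha<1$ they can be improved polynomially in both $n$ and $1/\varepsilon$, but not down to the exponent of linear bandits.

| Result | Simplex, $n\le T\le n^2$ | Ball, $n^2\le T\le n^3$, $\Delta=0$ |
|---|---|---|
| [1] | $\widetilde O\big(n^{1/3}T^{-\frac{2\alpha}{3+3\alpha}}+(n\Delta^2)^{1/3}\big)$ | $O\big(n^{2/3}T^{-\frac{2\alpha}{3+3\alpha}}\big)$ |
| This work, assumptions of [1] | $\Theta\big((n/T)^{\frac{\alpha}{1+2\alpha}}+\sqrt\Delta\big)$ | $\Theta\big((n^2/T)^{\frac{\alpha}{1+2\alpha}}\big)$ |
| This work, only the mean convex and smooth | $\Theta\big((n/T)^{\frac{\alpha}{2+\alpha}}+\sqrt\Delta\big)$ | not treated |

*Table 1. Average regret for smooth losses.*

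The assumptions of [1] concern every sample of the loss, but the proof there uses convexity and smoothness only of the mean. Regular samples make the *slope* of the clipping bias small, in addition to its size. Table 1 shows that this changes the minimax rate exactly when $\alpha<1$.

We build on several earlier ideas:

- Hidden curvature comes from [9], as do the random matrix and the use of Fisher information in Section 6.
- Charging information to regret, and the one-dimensional bump in Lemma 5, come from [8].
- Hiding a mean in rare large outcomes comes from [2].
- Our simplex algorithm combines INF with Maurey's empirical approximation, the score-function estimator, and a truncation bonus in the spirit of [13].

We do not determine the rate at longer horizons, and we do not treat nonsmooth losses.

### 1.5 Paper organization

Section 2 states the problem. Sections 3 and 4 give the upper and lower bounds on the simplex. Section 5 states the result for the ball, and Section 6 proves it.

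## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $B^2$ for the Euclidean unit ball, and $\triangle_n$ for the simplex with vertices $e_1,\dots,e_n$. Put $\mathcal S_1=\mathcal S+B^2$ and $\operatorname{clip}(a,\lambda)=\max\{-\lambda,\min\{a,\lambda\}\}$. Throughout, $q=(1+\alpha)/\alpha\ge2$. The letters $c,c_0,c_1,C$ denote positive absolute constants.

If $f$ is convex and $L$-smooth, expanding it at $w$ gives
$$f(x)-f(u)\le\langle\nabla f(w),x-u\rangle+\tfrac L2\|x-w\|^2.\tag{1}$$

### 2.2 Nonlinear MAB problem

Let $\mathcal S$ be $\triangle_n$ or $B^2$. At step $t$ the environment uses the past to choose a function $\delta_t$ and the law of a random function $l_t(\cdot,\xi_t)$ with mean $l_t$. The agent chooses $z_t\in\mathcal S_1$, independently of $\xi_t$ given the past, and observes
$$\phi_t=l_t(z_t,\xi_t)+\delta_t(z_t).$$
The regret is
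$$\mathcal R_T=\sup_{u\in\mathcal S}\mathbb E\sum_{t=1}^T\big(l_t(z_t)-l_t(u)\big).$$

**Assumption 1 (Basic).** On $\mathcal S_1$ we have $\mathbb E_\xi|l_t(z,\xi)|^{1+\alpha}\le1$ and $|\delta_t(z)|\le\Delta\le1$, and the mean $l_t$ is convex and $1$-smooth.

**Assumption 2 (Convex samples).** Every $l_t(\cdot,\xi)$ is convex on $\mathcal S_1$.

**Assumption 3 (Smooth samples).** For a given $\beta\ge0$, every $l_t(\cdot,\xi)$ is $L(\xi)$-smooth on $\mathcal S_1$, with $\mathbb E L(\xi)^{1+\beta}\le1$.

A *class* is specified by Assumption 1 together with any subset of the other two. Its minimax regret $\mathcal R_T^*$ is the infimum over algorithms of the supremum of $\mathcal R_T$ over the class. We attach to each class the numbers
$$\theta=\begin{cases}1&\text{if Assumption 2 is imposed},\\ \min\{1,\frac{q\beta}{1+\beta}\}&\text{if Assumption 3 is imposed without Assumption 2},\\ 0&\text{if neither is imposed},\end{cases}\qquad \kappa=3+\frac{2(q-2)}{1+\theta}.$$
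Thus $1/\kappa=\alpha/(1+2\alpha)$ when $\theta=1$, and $1/\kappa=\alpha/(2+\alpha)$ when $\theta=0$.

The class of [1] has all three assumptions with $\beta=\alpha$. We have normalized its constants $B$ and $L$ to one; other fixed values change only constant factors. In [1] the losses are defined on a neighbourhood of $\mathcal S$ of some radius $\tau$. Our lower bounds allow radius one, so they hold for every smaller radius too.

## 3 Implicitly Normalized Forecaster with clipping for smooth bandits on the simplex

The algorithm draws $m$ arms and plays their average, so it never leaves the simplex. It uses the prox-function $\psi(x)=-2\sum_i\sqrt{x_i}$, whose Bregman divergence is
$$B_\psi(y,x)=\sum_i\frac{(\sqrt{y_i}-\sqrt{x_i})^2}{\sqrt{x_i}}.$$

**Algorithm 1.** Given an integer $m\ge1$ and $\lambda\ge1$, set $W=4m\lambda^{1-\alpha}$, $\mu=1/(2\sqrt{WT})$ and $x_1=(1/n,\dots,1/n)$. For $t=1,\dots,T$:

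1. Draw $A_1,\dots,A_m$ independently from $x_t$ and play $z_t=\frac1m\sum_k e_{A_k}$.
2. Set $Y_t=\operatorname{clip}(\phi_t,\lambda)$ and $g_{t,i}=mY_t(z_{t,i}-x_{t,i})/x_{t,i}$.
3. Set $\hat g_{t,i}=\max\{g_{t,i},-1/(4\mu\sqrt{x_{t,i}})\}-\mu W/\sqrt{x_{t,i}}$.
4. Compute $x_{t+1}=\arg\min_{x\in\triangle_n}[\mu\langle\hat g_t,x\rangle+B_\psi(x,x_t)]$.

All iterates have positive coordinates. In Lemmas 1 and 2 we condition on the past and omit $t$. Put $\sigma=\lambda^{-\alpha}$ and define the clipping bias
$$\rho(z)=\mathbb E_\xi\big[l(z,\xi)-\operatorname{clip}(l(z,\xi),\lambda)\big].$$

**Lemma 1.** *Let $z,z'\in\triangle_n$ satisfy $z'-z=(e_i-e_j)/m$. Then $m|\rho(z')-\rho(z)|\le\Gamma$, where $\Gamma=6\sigma^{(1+\theta)/2}$ if Assumption 2 or 3 is imposed, and $\Gamma=2m\sigma$ otherwise.*

*Proof.* The event $E_w=\{|l(w,\xi)|\ge\lambda\}$ has probability at most $\lambda^{-1-\alpha}=\sigma^q$. By Hölder's inequality,
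$$\mathbb E\big[|l(v,\xi)|\mathbf 1_{E_w}\big]\le\sigma\qquad\text{for all }v,w\in\mathcal S_1.\tag{2}$$
Taking $v=w$ gives $|\rho|\le\sigma$, and hence the bound $2m\sigma$.

Under Assumption 2 or 3, every sample is Lipschitz on the segment $[z,z']$. Let $D(w)$ be its one-sided derivative at $w$ along $e_i-e_j$. The map $a\mapsto a-\operatorname{clip}(a,\lambda)$ is $1$-Lipschitz and vanishes on $[-\lambda,\lambda]$. Integrating along the segment therefore gives
$$m|\rho(z')-\rho(z)|\le\sup_{w\in[z,z']}\mathbb E\big[|D(w)|\mathbf 1_{E_w}\big].\tag{3}$$

If the samples are convex, put $v=(e_i-e_j)/2$. Then
$$2\big(l(w,\xi)-l(w-v,\xi)\big)\le D(w)\le2\big(l(w+v,\xi)-l(w,\xi)\big),$$
so (2) bounds (3) by $6\sigma$.

It remains to treat Assumption 3 with $\theta\le q\beta/(1+\beta)$. For $h\in(0,1]$ and $k\in\{i,j\}$, smoothness gives
$$|\langle\nabla l(w,\xi),e_k-w\rangle|\le\frac{|l(w+h(e_k-w),\xi)|+|l(w,\xi)|}{h}+hL(\xi).$$
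Hölder's inequality gives $\mathbb E[L(\xi)\mathbf 1_{E_w}]\le\sigma^{q\beta/(1+\beta)}\le\sigma^\theta$. Hence (3) is at most $4\sigma/h+2h\sigma^\theta$. Take $h=\sigma^{(1-\theta)/2}$. ∎

**Lemma 2.** *We have $\mathbb Eg_i^2\le W/x_i$ for every $i$. For every $u\in\triangle_n$,*
$$\mathbb E\,l(z)-l(u)\le\langle\mathbb Eg,x-u\rangle+\frac2m+2m\Delta+\Gamma.$$

*Proof.* The first claim follows from $\mathbb E[Y^2\mid z]\le\lambda^{1-\alpha}(1+\Delta)^{1+\alpha}\le4\lambda^{1-\alpha}$ and $\mathbb E(z_i-x_i)^2\le x_i/m$.

By symmetry of the draws, $\mathbb Eg_i=m(\mathbb E[Y\mid A_1=i]-\mathbb EY)$. Also, $\mathbb E[Y\mid z]$ is within $\Delta$ of $l(z)-\rho(z)$. With $y=\frac1m\sum_{k\ge2}e_{A_k}$, Lemma 1 gives
$$\langle\mathbb Eg,x-u\rangle\ge m\sum_{i,j}x_iu_j\,\mathbb E\big[l(y+e_i/m)-l(y+e_j/m)\big]-2m\Delta-\Gamma.$$
Expand both values at $w=y+x/m\in\triangle_n$, using convexity for the first and smoothness for the second. The first term on the right is then at least
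$$\mathbb E\langle\nabla l(w),x-u\rangle-\frac1m\ \ge\ l(x)-l(u)-\frac3{2m},$$
where we used (1) and $\mathbb E\|w-x\|^2\le1/m$. Finally, $\mathbb Ez=x$ and $\mathbb E\|z-x\|^2\le1/m$, so $\mathbb E\,l(z)\le l(x)+1/(2m)$. ∎

**Lemma 3.** *For every $u\in\triangle_n$, $\ \mathbb E\sum_t\langle g_t,x_t-u\rangle\le7\sqrt{nWT}$.*

*Proof.* Write $\mathbb E_t$ for expectation given the past. For $s>0$ we have $0\le\max\{g,-s\}-g\le g^2/(4s)$. By Lemma 2,
$$0\le\mathbb E_t[g_{t,i}-\hat g_{t,i}]\le\mu W/\sqrt{x_{t,i}}.$$
Therefore
$$\mathbb E_t\langle g_t-\hat g_t,x_t-u\rangle\le\mu W\sqrt n.\tag{4}$$

The optimality condition in step 4 gives
$$\mu\langle\hat g_t,x_t-u\rangle\le B_\psi(u,x_t)-B_\psi(u,x_{t+1})+\big[\mu\langle\hat g_t,x_t-x_{t+1}\rangle-B_\psi(x_{t+1},x_t)\big].$$
Put $a_i=\mu\sqrt{x_{t,i}}\,\hat g_{t,i}$ and $s_i=\sqrt{x_{t+1,i}/x_{t,i}}$. Since $\mu^2W\le1/4$, we have $a_i\ge-1/2$. Maximizing over $s_i$, the bracket is
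$$\sum_i\sqrt{x_{t,i}}\,\big[a_i(1-s_i^2)-(s_i-1)^2\big]\le\sum_i\sqrt{x_{t,i}}\,\frac{a_i^2}{1+a_i}\le2\mu^2\sum_ix_{t,i}^{3/2}\hat g_{t,i}^2.$$
Here $\mathbb E_t\hat g_{t,i}^2\le(2W+2\mu^2W^2)/x_{t,i}\le5W/(2x_{t,i})$. So the bracket has expectation at most $5\mu^2W\sqrt n$.

Sum over $t$, use $B_\psi(u,x_1)\le2\sqrt n$, and add (4). The total is at most $2\sqrt n/\mu+6\mu WT\sqrt n=7\sqrt{nWT}$. ∎

These three lemmas give the upper bound.

**Theorem 1.** *Fix a class on $\triangle_n$, let $T\ge n$, and put*
$$\varepsilon_*=\max\{(n/T)^{1/\kappa},\sqrt\Delta\}.$$
*Algorithm 1 with $m=\lceil1/\varepsilon_*\rceil$ and $\lambda^{-\alpha}=\varepsilon_*^{2/(1+\theta)}$ satisfies $\mathcal R_T\le32\,\varepsilon_*T$.*

*Proof.* Since $1/\varepsilon_*\le m\le2/\varepsilon_*$, we have $2/m+2m\Delta+\Gamma\le12\varepsilon_*$. Next, $\lambda^{1-\alpha}=\sigma^{2-q}=\varepsilon_*^{3-\kappa}$, so $W\le8\varepsilon_*^{2-\kappa}$. Hence $7\sqrt{nW/T}\le20\varepsilon_*$. Apply Lemmas 2 and 3. ∎

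For the class of [1], the last case in the proof of Lemma 1 applies. Theorem 1 then needs the assumptions only on $\triangle_n$ itself.

## 4 Lower bounds for smooth bandits on the simplex

### 4.1 A hidden triple of arms

The hard losses have a flat valley leading to the average of three unknown arms, with a small slope along it. The valley is visible only through products of two hidden coordinates. Until the agent finds it, information about the slope must be paid for in regret.

Let $n\ge600$ and $N=\lfloor(n-1)/3\rfloor$. Split the first $3N$ coordinates into three blocks of size $N$. A *triple* $I$ consists of one coordinate from each block. Write $v=z_I\in\mathbb R^3$ and
$$u_I=\frac13\sum_{i\in I}e_i,\qquad Q_0(z)=\sum_{i\le3N}z_i^2,\qquad M(v)=\sum_{j<k}v_j^2v_k^2.$$
On $\mathcal S_1$ we have $Q_0\le4$ and $\|v\|_1\le4$. All environments below are the same in every round, with independent samples.

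**Lemma 4.** *Consider a null environment with mean loss $c_0Q_0$, and for each triple an environment with mean loss $c_0f_I$. Let $P_{0,z}$ and $P_{I,z}$ be the laws of the observation at $z$. Suppose that for all $I$ and all $z\in\mathcal S_1$,*
$$f_I(u_I)=-\varepsilon,\qquad f_I(z)\ge-\varepsilon\|v\|_1,\qquad \mathrm{KL}(P_{0,z}\|P_{I,z})\le\eta\|v\|^2+6M(v).$$
*Then every algorithm has regret at least $c\min\{\varepsilon T,\,n/\eta,\,n^2\}$ in one of these environments. Here $n/0=\infty$.*

*Proof.* Averaging over $I$ at a fixed $z$ gives
$$\operatorname{avg}\|v\|^2=\frac{Q_0}N,\qquad\operatorname{avg}M(v)\le\frac{Q_0^2}{2N^2}\le\frac{2Q_0}{N^2},\qquad\operatorname{avg}\|v\|_1\le\sqrt{12/N}\le\frac14.$$
Let $X=\mathbb E_0\sum_tQ_0(z_t)$. Since $Q_0(e_n)=0$, the regret in the null environment is $c_0X$. By the chain rule, the laws of the whole interaction satisfy
$$\operatorname{avg}\mathrm{KL}(P_0\|P_I)\le X\big(\eta/N+12/N^2\big).$$

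If the right side is at least $1/128$, then $X\ge c\min\{n/\eta,n^2\}$ and we are done.

Otherwise, Pinsker's and Jensen's inequalities give $\operatorname{avg}\mathrm{TV}(P_0,P_I)\le1/16$. The variable $U_I=\frac1T\sum_t\|z_{t,I}\|_1$ lies in $[0,4]$, so $\operatorname{avg}\mathbb E_IU_I\le\frac14+\frac4{16}=\frac12$. The regret in environment $I$ is at least $c_0\varepsilon T(1-\mathbb E_IU_I)$. For some $I$ this is at least $c_0\varepsilon T/2$. ∎

The next lemma constructs the valley. For $\theta<1$ it also makes the slope almost invisible along each of the three hidden axes, in both directions.

**Lemma 5.** *Let $\varepsilon\in(0,1]$, $\theta\in[0,1]$ and $\sigma=\varepsilon^{2/(1+\theta)}$. There are smooth functions $a,b$ on $\mathbb R^3$ such that, for $f_I(z)=Q_0(z)+a(v)+b(v)$, the following hold on $\mathcal S_1$:*

1. *$f_I$ is convex and $5$-smooth, $f_I(u_I)=-\varepsilon$, and $f_I(z)\ge-\varepsilon\|v\|_1$.*
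2. *$|a(v)|\le2\sum_{j<k}|v_jv_k|$.*
3. *$|b(v)|\le\min\{\varepsilon\|v\|_1,C\sigma\}$ and $\|\nabla^2b\|\le\sigma^\theta$.*
4. *If $\theta=1$, then $a$ is quadratic and $b$ is linear.*

*Proof.* Let $\omega$ be a primitive cube root of unity and $\zeta=v_1+\omega v_2+\omega^2v_3\in\mathbb C=\mathbb R^2$. Then
$$|\zeta|^2=\|v\|^2-\sum_{j<k}v_jv_k\le\tfrac32\|v\|^2,$$
and $\zeta=0$ at $u_I$. We take
$$f_I(z)=\sum_{i\le3N,\ i\notin I}z_i^2+\Phi(\zeta)-\varepsilon(v_1+v_2+v_3).$$
Property 1 holds whenever $\Phi(0)=0$, $\nabla\Phi(0)=0$, and the Hessian of $\Phi$ has eigenvalues in $[0,3]$.

For $\theta=1$, take $\Phi=|\zeta|^2$, $a=-\sum_{j<k}v_jv_k$ and $b=-\varepsilon(v_1+v_2+v_3)$. All claims follow, since $\sigma=\varepsilon$.

For $\theta<1$, let
$$H(\zeta)=\frac{\operatorname{Re}\zeta^3}{1+|\zeta|^2}.$$
Its Hessian is continuous and tends to zero at infinity, so its norm is at most an absolute constant $K$. Put
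$$h=K\sigma/\varepsilon,\qquad\Phi(\zeta)=|\zeta|^2+\varepsilon hH(\zeta/h).$$
The second term and its gradient vanish at $0$. Its Hessian has norm at most $\varepsilon K/h=\varepsilon^2/\sigma=\sigma^\theta\le1$. This gives property 1.

Let $F(v)=f_I(z)-Q_0(z)$. Since $H(\omega\zeta)=H(\zeta)$, the restriction of $F$ to each coordinate axis is the same function
$$\varphi(s)=\varepsilon hH(s/h)-\varepsilon s=-\frac{\varepsilon h^2s}{h^2+s^2}.$$
It satisfies $|\varphi(s)|\le\min\{\varepsilon|s|,K\sigma/2\}$ and $|\varphi''|\le\sigma^\theta$. So $b(v)=\sum_k\varphi(v_k)$ has property 3.

Set $a=F-b$. For $j\ne k$ we have $|\partial_j\partial_kF|\le2$. Hence
$$|F(v_1,v_2,0)-\varphi(v_1)-\varphi(v_2)|\le2|v_1v_2|,$$
$$|F(v)-F(v_1,v_2,0)-\varphi(v_3)|\le2|v_3|(|v_1|+|v_2|).$$
Adding these proves property 2. ∎

### 4.2 The minimax rate

**Theorem 2.** *Fix a class on $\triangle_n$ and let $T\ge n\ge600$. With $\varepsilon_*$ as in Theorem 1,*
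$$c\min\{\varepsilon_*T,\,n^2\}\le\mathcal R_T^*\le32\,\varepsilon_*T.$$
*If $\theta=1$ and $\Delta=0$, the lower bound holds for i.i.d. convex quadratic losses whose Hessian does not depend on $\xi$.*

The two sides match for all $T\le n^2$. When $\Delta=0$ they match up to $T=n^{2+1/(\kappa-1)}$.

*Proof.* The upper bound is Theorem 1. We prove the lower bound separately for each term in $\varepsilon_*$. Let $G,G'$ be independent standard normal variables.

*The heavy-tail term.* Apply Lemma 5 with $\varepsilon=(n/T)^{1/\kappa}$ and the value $\theta$ of the class. Let $\chi$ be an independent Bernoulli variable with mean $\sigma^q$. Set $\delta=0$ and
$$l_I(z,\xi)=c_0\Big[Q_0(z)+a(v)+G+\sigma^{1-q}\chi\big(G'+b(v)/\sigma\big)\Big].\tag{5}$$
The null environment is (5) with $a=b=0$. The mean losses are $c_0f_I$ and $c_0Q_0$.

We check that these environments belong to the class when $c_0$ is a small absolute constant. We have $\mathbb E(\sigma^{1-q}\chi)^{1+\alpha}=1$, and $Q_0$, $|a|$ and $|b|/\sigma$ are bounded by absolute constants. Together with property 1, this gives Assumption 1.

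If $\theta=1$, the samples are convex quadratics with a fixed Hessian of norm at most $5c_0$. So Assumptions 2 and 3 hold for every $\beta$.

If $\theta<1$, Assumption 2 is not imposed. If Assumption 3 is imposed, then $\theta=q\beta/(1+\beta)$. It holds because
$$L(\xi)\le c_0(6+\sigma^{\theta-q}\chi),\qquad\mathbb E(\sigma^{\theta-q}\chi)^{1+\beta}=1.$$

In every environment the observation is the same function of the three variables $Q_0+a+G$, $\chi$ and $\chi(G'+b/\sigma)$. By data processing and properties 2 and 3,
$$\mathrm{KL}(P_{0,z}\|P_{I,z})\le\tfrac12a^2+\tfrac12\sigma^{q-2}b^2\le6M(v)+\tfrac32\sigma^{q-2}\varepsilon^2\|v\|^2.$$
Thus Lemma 4 applies with $\eta=\frac32\varepsilon^{\kappa-1}$. Since $n/\eta=\frac23\varepsilon T$, the regret is at least $c\min\{\varepsilon T,n^2\}$.

*The adversarial term.* Let $\Delta>0$. Apply Lemma 5 with $\varepsilon=\sqrt\Delta$ and with $0$ in place of $\theta$, so that $\sigma=\Delta$. Set
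$$l_I(z,\xi)=c_0(f_I(z)+G),\qquad\delta(z)=-c_0b(v).$$
The null environment has loss $c_0(Q_0+G)$ and $\delta=0$. For small $c_0$ we have $|\delta|\le\Delta$, and all three assumptions hold.

The observation in environment $I$ is $c_0(Q_0+a+G)$. So Lemma 4 applies with $\eta=0$ and gives $c\min\{\sqrt\Delta\,T,n^2\}$. ∎

## 5 Smooth heavy-tailed bandits on the Euclidean ball

On the ball no new algorithm is needed. With the Euclidean prox-function, Algorithm 2 of [1] starts at $x_1=0$, draws $\mathbf e_t$ uniformly from the unit sphere, and computes
$$z_t=x_t+\tau\mathbf e_t,\qquad\hat g_t=\frac n\tau\operatorname{clip}(\phi_t,\lambda)\,\mathbf e_t,\qquad x_{t+1}=\operatorname{Proj}_{B^2}(x_t-\mu\hat g_t).\tag{6}$$
In the notation of [1] the clipping constant is $n\lambda/\tau$. With a different tuning, this method is minimax optimal.

**Theorem 3.** *Let $\mathcal S=B^2$ and $\Delta=0$, and impose Assumptions 1–3 with any $\beta\ge0$. For $T\ge n^2$ put $\varepsilon_*=(n^2/T)^{1/(q+1)}$.*

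1. *Method (6) with $\tau=\sqrt{\varepsilon_*}$, $\lambda=\varepsilon_*^{-1/\alpha}$ and $\mu=1/(\varepsilon_*T)$ satisfies $\mathcal R_T\le4\varepsilon_*T$.*
2. *If $n\ge C$ and $T\le n^{3+1/q}$, then $\mathcal R_T^*\ge c\,\varepsilon_*T$. This holds already for i.i.d. convex quadratic losses.*

## 6 Missing proofs of the Euclidean section

**Proof of Theorem 3, part 1.** Condition on the past, omit $t$, and let $w$ be uniform in $x+\tau B^2$. For fixed $\xi$, apply the divergence theorem to the Lipschitz function $\operatorname{clip}(l(\cdot,\xi),\lambda)$:
$$\mathbb E_{\mathbf e}\hat g=\mathbb E_w\big[\mathbf 1\{|l(w,\xi)|<\lambda\}\nabla l(w,\xi)\big].$$
Apply (1) to the sample $l(\cdot,\xi)$, multiply by this indicator, and take expectations. By (2) and $\mathbb EL(\xi)\le1$,
$$\langle\mathbb E\hat g,x-u\rangle\ge l(x)-l(u)-2\lambda^{-\alpha}-\tau^2/2.$$
Since $\mathbb E\,l(z)\le l(x)+\tau^2/2$, we get $\mathbb E\,l(z)-l(u)\le\langle\mathbb E\hat g,x-u\rangle+3\varepsilon_*$.

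Also, $\mathbb E\|\hat g\|^2\le n^2\lambda^{1-\alpha}/\tau^2=n^2\varepsilon_*^{1-q}=\varepsilon_*^2T$. The standard bound for projected gradient descent gives
$$\mathbb E\sum_t\langle\hat g_t,x_t-u\rangle\le\frac1{2\mu}+\frac\mu2\varepsilon_*^2T^2=\varepsilon_*T.$$
The regret is therefore at most $4\varepsilon_*T$. ∎

**Proof of Theorem 3, part 2.** Let $d=\lfloor n/5\rfloor$ and $\varepsilon=c_1\varepsilon_*$, with $c_1=10^{-8}$. The bound on $T$ gives
$$\varepsilon_*\ge n^{-1/q}\ge n^{-1/2},\qquad\varepsilon_*T=n^2\varepsilon_*^{-q}\le n^3.\tag{7}$$

*The instances.* In this proof $x\in\mathbb R^d$ and $y\in\mathbb R^{4d}$ denote the first two blocks of $z$. Draw $V\in\mathbb R^{4d\times d}$ with independent $N(0,1/(4d))$ entries, and independently draw $w\sim N(0,I_d/d)$. Let $G,G'$ be standard normal and $\chi$ Bernoulli with mean $\varepsilon^q$, all independent and fresh in each round. Set
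$$Q_V(z)=\|y-Vx\|^2,\qquad l(z,\xi)=\tfrac1{26}\Big[Q_V(z)+G+\varepsilon^{1-q}\chi\big(G'-\langle w,x\rangle\big)\Big].$$

Call $(V,w)$ *good* if the singular values of $V$ lie in $[1/4,2]$ and $\|w\|\in[1/2,2]$. For $k\ge j$, the singular values of a $k\times j$ standard Gaussian matrix lie within $\sqrt j+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ [14]. Hence, for large $d$, the pair is good with probability at least $1-4e^{-d/32}$.

For a good pair, $Q_V$ is $10$-smooth, and on $\mathcal S_1$ we have $Q_V\le20$ and $|\langle w,x\rangle|\le4$. So Assumptions 1–3 hold. The point $u=(w,Vw,0)/(3\|w\|)$ lies in $B^2$ and satisfies $26\,l(u)\le-\varepsilon/6$.

Suppose that some algorithm has $26\,\mathcal R_T\le\varepsilon T/12$ for every good pair. Put
$$X=\sum_tQ_V(z_t),\qquad Z=\frac1T\sum_t\langle w,x_t\rangle.$$
For every good pair,
$$\mathbb E[X\mid V,w]+\varepsilon T/12\le\varepsilon T\,\mathbb E[Z\mid V,w]\le4\varepsilon T.$$
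For all pairs, $X\le4T(1+\|V\|_F^2)$ and $|Z|\le2\|w\|$. By Cauchy–Schwarz, the pairs that are not good contribute $O(Tde^{-d/64})$ to $\mathbb EX$ and $O(e^{-d/64})$ to $\mathbb EZ$. Using (7), for large $n$ we obtain
$$\mathbb EX\le5\varepsilon T,\qquad\mathbb EZ\ge1/13.\tag{8}$$

Let $\mathcal F$ be generated by the random seed of the algorithm and by
$$O_t=Q_V(z_t)+G_t,\qquad\chi_t,\qquad\chi_t(G_t'-\langle w,x_t\rangle),\qquad t\le T.$$
All queries are $\mathcal F$-measurable. The likelihood is a function of $V$ times a function of $w$. Write $\bar V=\mathbb E[V\mid\mathcal F]$ and $\bar w=\mathbb E[w\mid\mathcal F]$.

*The agent must explore many directions.* The posterior of $w$ is Gaussian with covariance $(dI_d+A)^{-1}$, where $A=\sum_t\chi_tx_tx_t^\top$. Put $\Pi=A(dI_d+A)^{-1}$. Then $0\preceq\Pi\preceq I_d$, $\Pi\preceq A/d$, and
$$\mathbb E\|\bar w\|^2=1-\mathbb E\operatorname{tr}(dI_d+A)^{-1}=\tfrac1d\,\mathbb E\operatorname{tr}\Pi.$$
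Since $\mathbb EZ\le2\,\mathbb E\|\bar w\|$, (8) gives $\mathbb E\operatorname{tr}\Pi\ge d/676$. For good pairs $V^\top V\succeq I_d/16$. So, for large $d$,
$$\mathbb E\operatorname{tr}(V\Pi V^\top)\ge\tfrac1{16}\big(d/676-4de^{-d/32}\big)\ge d/11000.\tag{9}$$

*The agent learns little about $V$.* The posterior density of $V$ is proportional to
$$\exp\Big(-2d\|V\|_F^2-\tfrac12\sum_t(O_t-Q_V(z_t))^2\Big).$$
The gradient of this density integrates to zero, which gives
$$4d\,\bar V=\mathbb E\Big[\sum_tG_t\nabla_VQ_V(z_t)\,\Big|\,\mathcal F\Big].$$
The summands are orthogonal in $L^2$, because $G_t$ is centred and independent of $V$, of $z_1,\dots,z_t$, and of the earlier noise. Moreover, $\|\nabla_VQ_V(z)\|_F^2=4\|x\|^2Q_V(z)\le16Q_V(z)$. By Jensen's inequality,
$$\mathbb E\|\bar V\|_F^2\le\mathbb EX/d^2.\tag{10}$$

*Exploration is therefore expensive.* The conditional mean minimizes squared error, and $y_t$ is $\mathcal F$-measurable. Hence
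$$\mathbb E\big[\|(V-\bar V)x_t\|^2\mid\mathcal F\big]\le\mathbb E[Q_V(z_t)\mid\mathcal F].$$
The variable $\chi_t$ is $\mathcal F$-measurable and independent of $(V,z_t)$. Split $V=\bar V+(V-\bar V)$; the cross term has mean zero because $\Pi$ is $\mathcal F$-measurable. The two upper bounds on $\Pi$, together with (10), give
$$\mathbb E\operatorname{tr}(V\Pi V^\top)\le\mathbb E\|\bar V\|_F^2+\frac1d\,\mathbb E\sum_t\chi_t\|(V-\bar V)x_t\|^2\le\Big(\frac1{d^2}+\frac{\varepsilon^q}d\Big)\mathbb EX.$$
By (7), (8) and $n\le6d$, the right side is at most
$$5c_1\big(n^3/d^2+n^2/d\big)\le1260\,c_1d<d/11000.$$
This contradicts (9). So some good pair has $\mathcal R_T>\varepsilon T/312$. ∎
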